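# Optimal Factor-Augmented Matrix Forecasting When the Discarded Series Are Arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forecasting from a $p_1\times p_2$ panel in which an unknown $s_1\times s_2$ block follows a factor model and the other series follow no model. Those series may carry any number of stronger factors, be nonstationary, or imitate the block. We show that the excess forecast risk of an oracle who knows the block, $1/(s_1s_2)+1/T$, remains attainable up to logarithms. We also determine the optimal exponent in polynomial time. Under a shape condition, the additional risk is $a_1a_2/(s_1s_2\sqrt T)$, where $a_i=\min(s_i,\sqrt{p_i})$. The upper bound is unconditional, and the matching lower bound assumes the hypergraphic planted clique conjecture. When $p_1=p_2=T$ and $s_1=s_2=T^\delta$, the oracle exponent is attainable in polynomial time exactly when $\delta\le1/4$ or $\delta\ge3/4$. A low-degree lower bound indicates that the second range disappears if the informative series do not form a rectangle.

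**Keywords:** Matrix factor model; Weak factors; Supervised factor learning; Minimax forecasting; Computational lower bounds

## 1 Introduction

Diffusion-index forecasts replace a large panel by a few estimated factors (Stock and Watson 2002). A well-chosen part of the panel can give better forecasts than the whole (Boivin and Ng 2006), and supervised methods use the response to find that part.

For matrix predictors $\mathbf X_t\in\mathbb R^{p_1\times p_2}$, Hou, Gao, and Tsay (2026) consider $\mathbf X_t=\mathbf R\mathbf F_t\mathbf C^\top+\mathbf E_t$ with loadings supported on an unknown block of rows and columns. They recover the block by marginal screening and then estimate the factors on it. Their theory requires every cell in the block to be correlated with the response, and every cell outside it to be pure noise.

In applications, the discarded series are rarely noise. In the macroeconomic example of that paper, screening removes consumer prices and interest rates, each of which has its own factors. We therefore model only the block. Let $B=\mathcal I_R\times\mathcal I_C$ be unknown, with $|\mathcal I_R|=s_1$ and $|\mathcal I_C|=s_2$. Writing $c=(i,j)$ for a cell, suppose that

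$$X_{t,c}=\lambda_c^\top f_t+e_{t,c}\quad(c\in B),\qquad y_{t+1}=\theta^\top f_t+\varepsilon_{t+1},\tag{1}$$

where $f_t\in\mathbb R^k$. The bilinear matrix factor regression is the case $f_t=\operatorname{vec}(\mathbf F_t)$, $\lambda_{(i,j)}=\mathbf C_{j\cdot}\otimes\mathbf R_{i\cdot}$ and $\theta=\beta\otimes\alpha$. The only requirement on the other cells is that they do not anticipate the current errors in (1).

Marginal screening can now favor the wrong rows and columns, and $B$ need not be identifiable. The forecasting problem is still well posed: *what does it cost not to know the block when nothing is known about the rest of the panel?*

Put $s=s_1s_2$ and $a_i=\min(s_i,\sqrt{p_i})$. The answer is given by two rates,

$$r_{\rm or}=\frac1s+\frac1T,\qquad r_{\rm poly}=\frac1s+\frac1T+\frac{a_1a_2}{s\sqrt T}.\tag{2}$$

Several lines of work bear on this question. Supervised principal components and targeted predictors go back to Bair et al. (2006) and Bai and Ng (2008). Giglio, Xiu, and Zhang (2023) and Hounyo and Li (2026) allow the factors to be pervasive only on an unknown subset, but they assume a fixed number of factors for the whole panel. The best earlier guarantee we know that needs no such assumption comes from $\ell_1$-constrained regression (Kivinen and Warmuth 1997; Greenshtein and Ritov 2004). The oracle weights have bounded $\ell_1$ norm, so these methods attain $1/s+T^{-1/2}$ up to logarithms.

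A second line concerns data that are mostly arbitrary. List-decodable estimation returns several candidates, one of which is accurate (Charikar, Steinhardt, and Valiant 2017; Diakonikolas, Kane, and Stewart 2018). There the reliable observations form an unstructured subset. In the semirandom planted clique model they form a square, but the remaining entries of its rows and columns are random (Buhai, Kothari, and Steurer 2023). Here those entries are arbitrary too.

Our tools come from a third line. We use the random-playout forecaster of Cesa-Bianchi and Shamir (2011) and Rakhlin, Shamir, and Sridharan (2012), together with the sleeping-experts principle of Blum and Mansour (2007). Deng, Hsu, and Liu (2024) obtain regret bounds on exponentially many groups when an optimization oracle is available. Our semidefinite relaxation adapts the tensor certificates of Hopkins, Shi, and Steurer (2015) and Barak and Moitra (2016). Foster and Risteski (2019) use such certificates to compete with one low-rank fit to a whole array, whereas we need a sharp bound on a small unknown part of it.

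We make three contributions. First, we construct real-time factor estimates and forecasts that attain $r_{\rm or}$ up to logarithms, with no marginal signal condition. Second, under a shape condition, we attain $r_{\rm poly}$ in polynomial time up to an arbitrarily small power of $T$, and we prove that this exponent is optimal under the hypergraphic planted clique conjecture. Third, we give a low-degree lower bound for panels without a two-way arrangement, which isolates the computational benefit of that arrangement.

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

We write $n=p_1p_2T$ and $L=\log n$, with $T\ge4$. Dates $1,\dots,T$ form the initial sample, and $\mathcal S=\{T+1,\dots,2T\}$ is the evaluation period. The norms $\|\cdot\|$ and $\|\cdot\|_*$ are the Euclidean (or operator) norm and the nuclear norm. The map $\Pi_b$ is the projection onto the centered Euclidean ball of radius $b$. For a compact set $\mathcal K$, let $\mathfrak R(\mathcal K)=\mathbb E\max_{z\in\mathcal K}\langle\xi,z\rangle$, where $\xi$ has independent uniform $\pm1$ entries. Running time counts arithmetic operations and draws of uniform or Gaussian variables.

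## 2 Methodology

The procedure never selects rows or columns. It denoises the panel in a way that is accurate on every block at once, and reads candidate factor paths from a few denoised cells. The response then chooses among the candidates. The only prior input is a constant $\kappa\ge4$ that bounds $k$ and the constants in Section 3.

### 2.1 Envelopes of the Candidate Blocks

A *block array* is a $p_1\times p_2\times T$ array $s^{-1/2}\,\mathbf 1_I\otimes\mathbf 1_J\otimes w$, where $|I|=s_1$, $|J|=s_2$, $w\in\mathbb R^{\mathcal S}$ and $\|w\|\le1$. We use two convex sets that contain all block arrays. The first, $\mathcal B_0$, is their convex hull.

The second, $\mathcal B_1$, is a tractable relaxation. Call the row or column mode *sparse* if $s_i\le\sqrt{p_i}$, and *dense* otherwise. Time is always dense. Reorder the three modes so that the third is a longest dense mode. Denote the resulting lengths by $n_1,n_2,n_3$, and view an array as an $n_1n_2\times n_3$ matrix $\mathbf A$.

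For a square matrix $\mathbf V$ of order $n_1n_2$, define its partial transpose by $\mathbf V^\Gamma_{(i,j),(i',j')}=\mathbf V_{(i,j'),(i',j)}$. Group the indices $(i,j)$ by their coordinates in the sparse modes. This divides $\mathbf V^\Gamma$ into submatrices $\mathbf V^\Gamma_{[x,x']}$. Let $s_*$ be the product of the $s_i$ over the sparse modes. If no mode is sparse, there is one submatrix and $s_*=1$. Then $\mathcal B_1$ consists of all $\mathbf A$ for which there are $\mathbf V$ and $\mathbf W$ with

$$\begin{pmatrix}\mathbf V&\mathbf A\\ \mathbf A^\top&\mathbf W\end{pmatrix}\succeq0,\qquad \operatorname{tr}\mathbf V\le1,\qquad\operatorname{tr}\mathbf W\le1,\qquad\sum_{x,x'}\|\mathbf V^\Gamma_{[x,x']}\|_*\le s_*.\tag{3}$$

Below, $\mathcal B$ stands for either envelope.

### 2.2 A Filter for All Blocks

Suppose we are given a set $\Omega$ of cells, vectors $\widehat\lambda_c\in\mathbb R^k$ with $\|\widehat\lambda_c\|\le1$, and an amplitude $0<b\le L$. Let $\mathcal K$ be the set of *nonnegative* arrays on $\mathcal S\times\Omega$ of the form

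$$z_{t,c}=A^{(0)}_{c,t}+\sum_{l=1}^k\widehat\lambda_{c,l}A^{(l)}_{c,t},\qquad \mathbf A^{(0)},\dots,\mathbf A^{(k)}\in\mathcal B.$$

Write $\Psi(q)=\max_{z\in\mathcal K}\langle q,z\rangle$. Number the elements of $\mathcal S\times\Omega$ as $m=1,\dots,N$, with earlier dates first.

The filter receives inputs $x_m\in[-3L,3L]$ one at a time, and outputs $Y_m\in[-b,b]$ *before* reading $x_m$. It keeps two sequences $q^+$ and $q^-$, which record the gains from raising and from lowering past outputs. Step $m$ has three parts.

1. For each sign, compute a nonnegative number $w_m^\pm$ within $1/n$ of
$$\overline w_m^\pm=\tfrac12\,\mathbb E_\xi\big[\Psi(q^\pm_{<m},1,\xi_{>m})-\Psi(q^\pm_{<m},-1,\xi_{>m})\big].$$
2. Output $Y_m=b\,(w_m^+-w_m^-)/(w_m^++w_m^-)$, with $0/0=0$.
3. Read $x_m$ and set $q_m^\pm=(x_m-Y_m)(\pm b-Y_m)/(12Lb)$.

Elements of $\mathcal K$ have entries in $[0,k+1]$, so $\overline w_m^\pm\in[0,k+1]$. To obtain $w_m^\pm$, we average over $n^3$ fresh draws of $\xi$, evaluate $\Psi$ to accuracy $n^{-2}$, and take the positive part.

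### 2.3 Sequential Factor Refinement

Fix an integer $1\le M\le\log_4T$ and put $b_\ell=L\,T^{-\ell/(2M)}$ for $0\le\ell\le M$. Assign the cells independently and uniformly to groups $\Omega_1,\dots,\Omega_M$.

A *label* consists of a guess for $(k,s_1,s_2)$ with $k\le\kappa$, a $k$-tuple $\mathbf c_0$ of cells, and three $k$-tuples from each $\Omega_\ell$. There are $n^{O(M)}$ labels. For each one, proceed as follows.

1. Let $z_t=(X_{t,c})_{c\in\mathbf c_0}$. For every cell, set
$$\widehat\lambda_c=\Pi_1\Big(\frac1{\kappa^4T}\sum_{t\le T}X_{t,c}z_t\Big).$$
Initialize $\widehat g_t^{(0)}=0$ for $t\in\mathcal S$. Then perform the next two steps for $\ell=1,\dots,M$.
2. Run the filter on $\Omega_\ell$ with amplitude $b_{\ell-1}$ and inputs $x_{t,c}=\Pi_{3L}(X_{t,c}-\widehat\lambda_c^\top\widehat g_t^{(\ell-1)})$.
3. For each of the three tuples $\mathbf c$ from $\Omega_\ell$, solve the equations $\widehat\lambda_c^\top d=Y_{t,c}$, $c\in\mathbf c$. Take $d=0$ if the system is singular. Let $d_t$ be the coordinatewise median of the three solutions, and set $\widehat g_t^{(\ell)}=\widehat g_t^{(\ell-1)}+\Pi_{b_{\ell-1}}(d_t)$.

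The candidate factor is $\widehat g_t=\widehat g_t^{(M)}$. It uses only $\mathbf X_1,\dots,\mathbf X_t$. Since $b_\ell\le b_{\ell-1}/2$, all iterates have norm at most $2L$.

### 2.4 Response-Guided Aggregation

Pair each label with each $\vartheta$ in a $1/T$-net of the unit ball of $\mathbb R^k$ of size $O(T^k)$. This gives a family $\mathcal H$ of $n^{O(M)}$ forecasts $h_t=\vartheta^\top\widehat g_t$. The final forecast $\widehat y_{t+1}$ is the weighted average of the $h_t$, with weights proportional to

$$\exp\Big\{-\frac1{32L^2}\sum_{u=T+1}^{t-1}\big(\Pi_{2L}(y_{u+1})-h_u\big)^2\Big\}.$$

## 3 Theoretical Results

We impose three assumptions. In the upper bounds, $C$ denotes a constant that depends only on $\kappa$.

**Assumption 1 (Block loadings).** We have $k\le\kappa$, $\|\theta\|\le\kappa$ and $\|\lambda_c\|\le\kappa$ for $c\in B$. Moreover, $s^{-1}\sum_{c\in B}\lambda_c\lambda_c^\top\succeq\kappa^{-1}\mathbf I$.

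**Assumption 2 (Factor process).** With probability at least $1-1/T$, we have $\max_{t\le2T}\|f_t\|\le\kappa\sqrt L$, and the eigenvalues of $\widehat\Sigma_f=T^{-1}\sum_{t\le T}f_tf_t^\top$ lie in $[1/\kappa,\kappa]$.

**Assumption 3 (Errors).** Let $\mathcal F_t$ be generated by $(\mathbf X_u,f_u,y_{u+1})_{u<t}$, $f_t$ and $(X_{t,c})_{c\notin B}$. Given $\mathcal F_t$, the errors $(e_{t,c})_{c\in B}$ and $\varepsilon_{t+1}$ are independent. Each such error $e$ satisfies $\mathbb E\{\exp(ue)\mid\mathcal F_t\}\le\exp(\kappa^2u^2/2)$ for all real $u$.

**Remark 1.** The cells outside $B$ need no moments. They may depend arbitrarily on each other, on $f_t$ and on the past. The factors need not be stationary or mixing, and the loadings need not have Kronecker form. Within the block, Assumption 3 is more restrictive than the weak dependence allowed by Hou, Gao, and Tsay (2026). If the assumptions hold only along each residue class of dates modulo a fixed integer, one can run a separate copy on each class.

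A *forecaster* computes $\widehat y_{t+1}$ from $\mathbf X_1,\dots,\mathbf X_t$ and $y_2,\dots,y_t$, possibly with independent randomization. Its out-of-sample loss is

$$\mathcal L=\frac1T\sum_{t\in\mathcal S}(\widehat y_{t+1}-\theta^\top f_t)^2.$$

Its *risk* is the supremum of $\mathbb E\min(\mathcal L,1)$ over all models that satisfy Assumptions 1–3 with the given dimensions.

### 3.1 Factor Estimation and Forecasting

The polynomial-time results use the shape condition

$$T^{-1/2}\le a_1/a_2\le T^{1/2}.\tag{C1}$$

It holds whenever $p_1,p_2\le T$. It also holds for every $T$ when $p_1=p_2$ and $s_1=s_2$.

**Theorem 1 (Factor estimation).** *Suppose Assumptions 1–3 hold. Let $r=r_{\rm or}$ if $\mathcal B=\mathcal B_0$, and let $r=r_{\rm poly}$ if $\mathcal B=\mathcal B_1$ and (C1) holds. With probability at least $1-C/T$, there are a label and a $k\times k$ matrix $\mathbf H$ with $\|\mathbf H\|,\|\mathbf H^{-1}\|\le C$ such that*

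$$\frac1T\sum_{t\in\mathcal S}\|\widehat g_t-\mathbf H^{-\top}f_t\|^2\le CL^9T^{2/M}r.$$

The panel alone cannot identify a good label, because several blocks may each have their own factors. The response resolves this ambiguity at no cost in the rate.

**Theorem 2 (Forecasting).** *The procedure of Section 2, which knows none of $B$, $k$, $s_1$ and $s_2$, has the following properties.*

*(I) With $\mathcal B_0$ and $M=\lfloor\log_4T\rfloor$, its risk is at most $CL^9r_{\rm or}$ for all dimensions.*

*(II) Fix $\eta\in(0,1)$ and use $\mathcal B_1$ with $M=\lceil2/\eta\rceil$. The running time is $n^{O(1/\eta)}$. If (C1) holds and $T\ge4^M$, the risk is at most $CL^9T^\eta r_{\rm poly}$.*

### 3.2 Statistical and Computational Lower Bounds

The following conjecture is a standard hardness hypothesis for tensor problems (Luo and Zhang 2020). Han et al. (2024) use a version of it for tensor factor models.

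**Hypergraphic planted clique (HPC) conjecture.** Fix $d\ge3$ and $\gamma\in(0,1/2)$. Consider the random $d$-uniform hypergraph on $N$ vertices with edge probability $1/2$. Consider also the same hypergraph with a clique added on $\lceil N^{1/2-\gamma}\rceil$ uniformly chosen vertices. No randomized polynomial-time test distinguishes them with both error probabilities tending to zero.

**Theorem 3 (Optimality).**

*(I) For all sufficiently large $T$, every forecaster has risk at least $r_{\rm or}/C$, even if it knows $B$.*

*(II) Let $p_i=\lceil T^{\alpha_i}\rceil$ and $s_i=\lceil p_i^{\delta_i}\rceil$, with $\alpha_i>0$ and $\delta_i\in(0,1)$ fixed. Under the HPC conjecture, no polynomial-time forecaster has risk $O(T^{-\eta}r_{\rm poly})$ for any $\eta>0$.*

**Remark 2.** Take $p_1=p_2=T$ and $s_1=s_2=\lceil T^\delta\rceil$. Up to arbitrarily small powers of $T$, and under the HPC conjecture, the rates are as follows.

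| Block size | Oracle and minimax rate | Optimal polynomial-time rate | $\ell_1$ guarantee |
|---|---|---|---|
| $0<\delta\le1/4$ | $T^{-2\delta}$ | $T^{-2\delta}$ | $T^{-2\delta}$ |
| $1/4\le\delta\le1/2$ | $T^{-2\delta}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $1/2\le\delta\le3/4$ | $T^{-1}$ | $T^{1/2-2\delta}$ | $T^{-1/2}$ |
| $3/4\le\delta<1$ | $T^{-1}$ | $T^{-1}$ | $T^{-1/2}$ |

The $\ell_1$ guarantee can thus be improved in polynomial time exactly when $\delta>1/2$. Under their assumptions, Hou, Gao, and Tsay (2026) match the oracle for every $\delta>1/2$. With arbitrary outside series, that boundary moves to $3/4$. The hard instances are simple: they are i.i.d. Gaussian panels with two factors in total, in which most cells load on a close imitation of the relevant factor.

### 3.3 The Role of the Two-Way Structure

A panel whose informative series form an unstructured subset is the case $p_1=s_1=1$. We examine it with the low-degree criterion (Kunisky, Wein, and Bandeira 2019).

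**Proposition 1 (One-way panels).** *Let $p_1=s_1=1$, $p_2=\lceil T^\alpha\rceil$ and $s_2=\lceil p_2^\delta\rceil$, with $\alpha>0$ and $\delta\in(0,1)$. There are $\eta>0$ and two sequences of laws $\mathbb P$ and $\mathbb Q$, for the data together with one auxiliary series, with the following properties.*

*(I) Any forecaster with risk $o(T^{\eta-1})$ yields, with polynomial overhead, a test between $\mathbb P$ and $\mathbb Q$ whose errors tend to zero.*

*(II) Uniformly over polynomials $F$ of degree at most $\sqrt T$, we have $|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\,(\operatorname{Var}_{\mathbb Q}F)^{1/2}$.*

**Remark 3.** Consider $T^2$ series, of which $T^{2\delta}$ are informative, with $3/4\le\delta<1$. If they form a square block in a square panel, Theorem 2 approaches the oracle rate $1/T$ in polynomial time. If they are scattered, Proposition 1 gives a low-degree obstruction, however close $\delta$ is to one. This is evidence of hardness, not a lower bound for all algorithms.

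## 4 Conclusion

A forecaster can match the oracle that knows the informative block, up to logarithms, without a model for the other series. In polynomial time, the additional cost is the last term of $r_{\rm poly}$ in (2).

Our procedure establishes what is attainable, but its running time is a polynomial of high degree and we do not propose it for routine use. Finding a fast version remains open. So does allowing unknown cross-sectional dependence among the errors in the block.

# Supplementary Material

## S.A Proofs

Auxiliary symbols are local to each subsection. We use the following standard facts.

**(F1)** Suppose $e_m$ satisfies the bound of Assumption 3 given the past, and $q_m$ is predictable. Iterated conditioning gives $\mathbb E\exp(\sum q_me_m-\kappa^2\sum q_m^2/2)\le1$. For conditionally standard normal errors, $\kappa$ may be replaced by 1. In particular, for $N$ terms with $|q_m|\le b$, we have $|\sum q_me_m|\le\kappa b\sqrt{2Nx}$ with probability at least $1-2e^{-x}$.

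**(F2)** Let $\mathbf S_j$ be independent centered $d\times d$ matrices, and let $v=\max(\|\sum\mathbb E\mathbf S_j\mathbf S_j^\top\|,\|\sum\mathbb E\mathbf S_j^\top\mathbf S_j\|)$. Then (Tropp 2016)
$$\mathbb E\Big\|\sum\mathbf S_j\Big\|\le C\sqrt{v\log(2d)}+C\log(2d)\big(\mathbb E\max_j\|\mathbf S_j\|^2\big)^{1/2}.$$

**(F3)** An $m_1\times m_2$ matrix of independent uniform signs has norm at most $C(\sqrt{m_1}+\sqrt{m_2}+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin 2018, Theorem 4.4.5).

**(F4)** Let $\mathbf S$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\kappa^2$, and let $\mu=\lambda_{\min}(\mathbb E\mathbf S)$. Then $\Pr\{\lambda_{\min}(\mathbf S)\le3\mu/4\}\le k\exp\{-\mu/(32\kappa^2)\}$ (Tropp 2012).

**(F5)** For outcomes and expert forecasts in $[-D,D]$, exponential weighting at rate $1/(8D^2)$ has cumulative squared-error regret at most $8D^2\log|\mathcal H|$ (Cesa-Bianchi and Lugosi 2006, Section 3.3).

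### S.A.1 Technical Lemmas

**Lemma 1.** *Both envelopes contain all block arrays and lie in the Frobenius unit ball. Moreover,*
$$\mathfrak R(\mathcal B_0)^2\le CL(T+s),\qquad\mathfrak R(\mathcal B_1)^2\le T+a_1^2+a_2^2+CL^2a_1a_2\sqrt T.$$
*When $\mathcal B=\mathcal B_1$, the function $\Psi$ can be evaluated on $[-1,1]^N$ to accuracy $n^{-2}$ in polynomial time.*

*Proof.* The inclusions for $\mathcal B_0$ are immediate. Restricting $w$ to a $1/2$-net of the unit sphere gives
$$\mathfrak R(\mathcal B_0)\le2\{2\log(5^Tp_1^{s_1}p_2^{s_2})\}^{1/2},$$
which proves the first bound.

After the modes are reordered, a block array is $u\otimes v\otimes w$, where each vector has norm at most one. Take $\mathbf V=uu^\top\otimes vv^\top=\mathbf V^\Gamma$ and $\mathbf W=ww^\top$. The sum of nuclear norms in (3) is then a product over the first two modes. A sparse mode contributes a squared $\ell_1$ norm, which is at most its support size. A dense mode contributes a squared $\ell_2$ norm. Hence (3) holds.

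Any $\mathbf A\in\mathcal B_1$ equals $\mathbf V^{1/2}\mathbf O\mathbf W^{1/2}$ for some $\mathbf O$ with $\|\mathbf O\|\le1$. Thus $\|\mathbf A\|_F\le1$. For an $n_1n_2\times n_3$ sign matrix $\Xi$, the Cauchy–Schwarz inequality gives
$$\langle\mathbf A,\Xi\rangle^2\le\langle\mathbf V,\Xi\Xi^\top\rangle\le n_3+s_*\max_{x,x'}\big\|(\Xi\Xi^\top-n_3\mathbf I)^\Gamma_{[x,x']}\big\|.\tag{S.1}$$
The second step uses the fact that partial transposition preserves inner products.

For $i=1,2$, let $m_i=n_i$ if the $i$th reordered mode is dense, and $m_i=1$ otherwise. Each column of $\Xi$ contributes $\mathbf U\otimes\mathbf U'^\top$, up to a permutation of columns, to a given submatrix of $(\Xi\Xi^\top)^\Gamma$. Here $\mathbf U$ and $\mathbf U'$ are $m_1\times m_2$ sign matrices that are either equal or independent. In both cases,
$$\mathbb E(\mathbf U\mathbf U^\top\otimes\mathbf U'^\top\mathbf U')=m_1m_2\mathbf I,$$
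because each monomial in an off-diagonal entry contains some sign to an odd power. The transposed product has the same expectation.

Apply (F2) to the direct sum of all the submatrices in (S.1). This matrix has order at most $n^2$, and it is a sum of $n_3$ independent centered terms with $v\le m_1m_2n_3$. By (F3) and a union bound, $\mathbb E\max_j\|\mathbf S_j\|^2\le C(m_1+m_2+L)^2$. Since $m_1,m_2\le n_3$, the expected maximum in (S.1) is at most $CL^2\sqrt{m_1m_2n_3}$. The second bound follows from $s_*\sqrt{m_1m_2n_3}=a_1a_2\sqrt T$ and $n_3\le T+a_1^2+a_2^2$.

Finally, $\Psi(q)$ is the maximum of a linear function of $(\mathbf V^{(l)},\mathbf A^{(l)},\mathbf W^{(l)})_{l=0}^k$ over a convex set of radius at most $C$. This set has an efficient separation oracle. It contains a ball of radius $n^{-C}$ around the point where $\mathbf V^{(l)}=n^{-2}\mathbf I$, $\mathbf W^{(l)}=n^{-2}\mathbf I$, all entries of $\mathbf A^{(0)}$ equal $n^{-4}$, and the other $\mathbf A^{(l)}$ vanish. The ellipsoid method therefore applies (Grötschel, Lovász, and Schrijver 1988). ∎

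**Lemma 2.** *Suppose the weights of the filter have the stated accuracy. For every input sequence and all $P,Q\in\mathcal K$,*
$$\sum_m(x_m-Y_m)\{b(P_m-Q_m)-(P_m+Q_m)Y_m\}\le24Lb\{(k+1)\mathfrak R(\mathcal B)+1\}.$$

*Proof.* Note that $|q_m^\pm|\le1$. Fix a sign and put $\Phi_m=\mathbb E_\xi\Psi(q^\pm_{\le m},\xi_{>m})$. Convexity of $\Psi$ in its $m$th argument gives $\Phi_m\le\Phi_{m-1}+q_m^\pm\overline w_m^\pm$. Since $\Phi_0=\mathfrak R(\mathcal K)$ and $N\le n$,
$$\Psi(q^\pm)\le\mathfrak R(\mathcal K)+1+\sum_mq_m^\pm w_m^\pm.$$
The choice of $Y_m$ makes $q_m^+w_m^++q_m^-w_m^-=0$, whatever the value of $x_m$. Adding the two inequalities therefore yields
$$\langle q^+,P\rangle+\langle q^-,Q\rangle\le2\mathfrak R(\mathcal K)+2.$$

The function $a\mapsto\mathbb E\max_{\mathbf A\in\mathcal B}\sum_{c,t}a_{c,t}\xi_{c,t}A_{c,t}$ is convex and equals $\mathfrak R(\mathcal B)$ at each vertex of $[-1,1]^n$. It is thus at most $\mathfrak R(\mathcal B)$ on the whole cube, and so $\mathfrak R(\mathcal K)\le(k+1)\mathfrak R(\mathcal B)$. Multiplying by $12Lb$ completes the proof. ∎

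**Lemma 3.** *Let $(v_c)_{c\in D}$ be vectors in $\mathbb R^k$ with $\|v_c\|\le K$ and $|D|^{-1}\sum v_cv_c^\top\succeq K^{-1}\mathbf I$. There is $\rho=\rho(k,K)>0$ such that at least a fraction $\rho$ of the tuples in $D^k$ form a matrix whose smallest singular value is at least $\rho$.*

We call these tuples *regular*.

*Proof.* By the Cauchy–Binet formula, the average squared determinant is $k!\det(|D|^{-1}\sum v_cv_c^\top)\ge K^{-k}$. No squared determinant exceeds $K^{2k}$. Hence at least a fraction $K^{-3k}/2$ of the tuples have squared determinant at least $K^{-k}/2$. All singular values are at most $K\sqrt k$, so the smallest singular value of each such tuple is bounded below. ∎

### S.A.2 Factor Estimation

**Proof of Theorem 1.** We may assume that $T\ge C_1L^4$ and $s\ge C_1L^2$ for a large constant $C_1$. Otherwise the claim holds with $\mathbf H=\mathbf I$, by Assumption 2 and $\|\widehat g_t\|\le2L$. In particular, $L$ is large and $L/\sqrt T$ is small. In both cases of the theorem, Lemma 1 gives
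$$\mathfrak R(\mathcal B)^2+T+s\le CL^2sTr.\tag{S.2}$$

Use Lemma 3 to fix a regular tuple $\mathbf c_0$ for $(\lambda_c)_{c\in B}$. Let $\Lambda_0$ have rows $\lambda_c^\top$, $c\in\mathbf c_0$. From now on, consider only labels with this tuple and the true $(k,s_1,s_2)$.

*Step 1: loadings.* Put $\mathbf H=(\kappa^4T)^{-1}\sum_{t\le T}z_tf_t^\top$. Let $g_t=\mathbf H^{-\top}f_t$, with $g_t=0$ if $\mathbf H$ is singular. For $t\in\mathcal S$, the vector $g_t$ is $\mathcal F_t$-measurable.

With probability at least $1-C/T$, the event in Assumption 2 holds and every error in (1) is at most $C\sqrt L$ in absolute value. Apply (F1) with the multipliers $f_t$ and $z_t$ truncated at $C\sqrt L$. Outside a further event of probability $C/T$,
$$\|\kappa^4\mathbf H-\Lambda_0\widehat\Sigma_f\|\le\frac{CL}{\sqrt T},\qquad\max_{c\in B\setminus\mathbf c_0}\Big\|\frac1T\sum_{t\le T}e_{t,c}z_t\Big\|\le\frac{CL}{\sqrt T}.$$

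The singular values of $\Lambda_0\widehat\Sigma_f$ lie in $[1/C,\kappa^{5/2}]$. Hence $\|\mathbf H\|\le3/(4\kappa)$ and $\|\mathbf H^{-1}\|\le C$. It follows that, for $c\in B\setminus\mathbf c_0$ and $t\in\mathcal S$,
$$\|\widehat\lambda_c-\mathbf H\lambda_c\|\le\frac{CL}{\sqrt T},\qquad\|g_t\|\le C\sqrt L\le b_0,\qquad|\lambda_c^\top f_t-\widehat\lambda_c^\top g_t|\le\frac{CL^{3/2}}{\sqrt T}.\tag{S.3}$$
Also $|X_{t,c}|\le L$ on $B$, so no filter input from the block is truncated.

*Step 2: an event common to all labels.* Let $B_\ell=(B\setminus\mathbf c_0)\cap\Omega_\ell$. Since $s/M\ge C_1L$, the binomial Chernoff bound and (F4) show that, with probability at least $1-C/T$, for every $\ell$,
$$|B_\ell|\ge\frac s{2M},\qquad\frac1{|B_\ell|}\sum_{c\in B_\ell}\lambda_c\lambda_c^\top\succeq\frac{\mathbf I}{4\kappa}.$$
By (S.3), Lemma 3 then applies to $(\widehat\lambda_c)_{c\in B_\ell}$ with $K\le C$.

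By Hoeffding's inequality, each filter weight fails to have the required accuracy with probability at most $2e^{-n/C}$. There are at most $e^{CL^2}$ weights over all labels. All of them are therefore accurate with probability at least $1-C/T$.

Write $\Delta_t^{(\ell)}=g_t-\widehat g_t^{(\ell)}$. In round $\ell$, put
$$b=b_{\ell-1},\qquad S_{t,c}=\Pi_b\big(\widehat\lambda_c^\top\Delta_t^{(\ell-1)}\big).$$
Fix a label, a round $\ell$ and a date $t$. Condition on $\mathcal F_t$, on the randomization of the procedure, and on the date-$t$ cells outside $B_\ell$. Then $S_{t,c}$ is fixed, because earlier rounds use other groups. The output $Y_{t,c}$ depends only on errors that precede $c$. Moreover, $|S_{t,c}-Y_{t,c}|\le2b$. By (F1) and a union bound, with probability at least $1-C/T$,
$$\Big|\sum_{c\in B_\ell}e_{t,c}(S_{t,c}-Y_{t,c})\Big|\le CLb\sqrt s\tag{S.4}$$
for all labels, rounds and dates.

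The rest of the proof is deterministic on these events. We may therefore choose the remaining tuples after seeing all the data.

*Step 3: accuracy of one round.* Define
$$\mathcal S_\ell=\{t\in\mathcal S:\|\Delta_t^{(j)}\|\le b_j\text{ for }0\le j\le\ell\},$$
so that $\mathcal S_0=\mathcal S$. Suppose the tuples for the rounds before $\ell$ have been chosen. They determine $\mathcal S_{\ell-1}$ and the filter outputs of round $\ell$. For $t\in\mathcal S_{\ell-1}$, we have $S_{t,c}=\widehat\lambda_c^\top\Delta_t^{(\ell-1)}$.

For a nonempty $\mathcal U\subseteq\mathcal S_{\ell-1}$, set
$$P_{t,c}=\frac{\mathbf 1_B(c)\mathbf 1_{\mathcal U}(t)}{2\sqrt{s|\mathcal U|}}\Big(1+\frac{S_{t,c}}b\Big),\qquad Q_{t,c}=\frac{\mathbf 1_B(c)\mathbf 1_{\mathcal U}(t)}{2\sqrt{s|\mathcal U|}}\Big(1-\frac{S_{t,c}}b\Big).$$
Both arrays are nonnegative. In each of them, the constant term and the coefficient of every $\widehat\lambda_{c,l}$ are block arrays. Hence $P,Q\in\mathcal K$, and Lemma 2 gives
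$$\sum_{t\in\mathcal U}\sum_{c\in B\cap\Omega_\ell}(x_{t,c}-Y_{t,c})(S_{t,c}-Y_{t,c})\le CLb\{\mathfrak R(\mathcal B)+1\}\sqrt{s|\mathcal U|}.$$

The cells of $\mathbf c_0$ contribute at most $CLb$ in absolute value per date. On $B_\ell$, (S.3) gives $|x_{t,c}-S_{t,c}-e_{t,c}|\le CL^{3/2}/\sqrt T$. Using (S.4), then $|\mathcal U|\le\sqrt{T|\mathcal U|}$, and finally (S.2), we obtain
$$\sum_{t\in\mathcal U}\sum_{c\in B_\ell}(S_{t,c}-Y_{t,c})^2\le CL^{3/2}b\sqrt{s|\mathcal U|}\,\{\mathfrak R(\mathcal B)+\sqrt T+\sqrt s\}\le CL^{5/2}bs\sqrt{|\mathcal U|Tr}.$$

Let $D_t=|B_\ell|^{-1}\sum_{c\in B_\ell}(S_{t,c}-Y_{t,c})^2$. Take $\mathcal U$ to be the $j$ dates in $\mathcal S_{\ell-1}$ with the largest $D_t$. Since $M\le L$, the $j$th largest value is at most $CL^{7/2}b\sqrt{Tr/j}$. Squaring and summing over $j$ gives
$$\sum_{t\in\mathcal S_{\ell-1}}D_t^2\le CL^8b_{\ell-1}^2Tr.\tag{S.5}$$

*Step 4: choice of the tuples.* Draw a regular tuple $\mathbf c\in B_\ell^k$ uniformly. For $t\in\mathcal S_{\ell-1}$, its solution $d$ satisfies
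$$\|d-\Delta_t^{(\ell-1)}\|^2\le\rho^{-2}\sum_{c\in\mathbf c}(S_{t,c}-Y_{t,c})^2.$$
The right side has mean at most $k\rho^{-3}D_t$. By Markov's inequality, the error of $d$ exceeds $b_\ell/\sqrt k$ with probability at most $CD_t/b_\ell^2$.

Now draw three such tuples independently. The probability that two or more errors exceed $b_\ell/\sqrt k$ is at most $CD_t^2/b_\ell^4$. If that does not happen, the median is within $b_\ell$ of $\Delta_t^{(\ell-1)}$. Projection onto a ball that contains $\Delta_t^{(\ell-1)}$ cannot increase this distance, so $t\in\mathcal S_\ell$. By (S.5), some choice of three tuples therefore gives
$$|\mathcal S_{\ell-1}\setminus\mathcal S_\ell|\le CL^8Tr\,b_{\ell-1}^2/b_\ell^4.$$
Make such a choice for $\ell=1,\dots,M$ in turn.

If $t\in\mathcal S_{\ell-1}\setminus\mathcal S_\ell$, the corrections from round $\ell$ onward have total norm at most $2b_{\ell-1}$. Hence $\|\Delta_t^{(M)}\|\le3b_{\ell-1}$. If $t\in\mathcal S_M$, then $\|\Delta_t^{(M)}\|^2\le L^2/T$. Therefore
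$$\frac1T\sum_{t\in\mathcal S}\|\Delta_t^{(M)}\|^2\le\frac{L^2}T+CL^8r\sum_{\ell=1}^M\Big(\frac{b_{\ell-1}}{b_\ell}\Big)^4\le CL^9T^{2/M}r.\qquad∎$$

### S.A.3 Forecasting

**Proof of Theorem 2.** The risk is at most one, so we may again assume that $T\ge C_1L^4$ and $s\ge C_1L^2$. Work on the events of the preceding proof, and put $\mu_t=\theta^\top f_t=(\mathbf H\theta)^\top g_t$. Since $\|\mathbf H\theta\|\le1$, Theorem 1 provides an $h\in\mathcal H$ with
$$\frac1T\sum_{t\in\mathcal S}(h_t-\mu_t)^2\le CL^9T^{2/M}r.$$

No response is truncated on these events, and $\log|\mathcal H|\le CL^2$. Expanding the squares in (F5) gives
$$\sum_t(\widehat y_{t+1}-\mu_t)^2\le\sum_t(h_t-\mu_t)^2+2\sum_t\varepsilon_{t+1}(\widehat y_{t+1}-h_t)+CL^4.$$

Apply (F1) with multipliers $(\widehat y_{t+1}-h_t)/(4\kappa^2)$ and take a union bound. With probability at least $1-1/T$, for every $h\in\mathcal H$,
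$$2\sum_t\varepsilon_{t+1}(\widehat y_{t+1}-h_t)\le\frac14\sum_t(\widehat y_{t+1}-h_t)^2+CL^2.$$
Since $(\widehat y_{t+1}-h_t)^2\le2(\widehat y_{t+1}-\mu_t)^2+2(h_t-\mu_t)^2$, we conclude that
$$T\mathcal L\le3\sum_t(h_t-\mu_t)^2+CL^4.$$

The exceptional events add at most $C/T$ to the risk, which is thus at most $CL^9T^{2/M}r$. In part (I), $T^{2/M}\le256$. In part (II), $T^{2/M}\le T^\eta$, and the running time follows from Lemma 1 and the number of labels. ∎

### S.A.4 Lower Bounds

**Proof of Theorem 3(I).** Take $k=1$, unit loadings and standard normal errors, and set the outside cells to zero. By concavity of $x\mapsto\min(x,1)$, it suffices to bound the truncated squared error at each date.

First let $\theta=1$ and let the $f_t$ be i.i.d. standard normal. Given the data available at date $t$, the factor $f_t$ is normal with variance $1/(1+s)$. This gives the bound $1/(Cs)$.

Next let $f_t\equiv1$ and $\theta\in\{1,1+T^{-1/2}\}$. The Kullback–Leibler divergence between the two laws is at most one. Le Cam's two-point inequality gives the bound $1/(CT)$. ∎

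Both remaining proofs turn a forecaster into a test.

**Lemma 4.** *Let $y_{t+1}=g_t+\psi_t+\varepsilon_{t+1}$, where $\varepsilon_{t+1}$ is standard normal given the past and $(g_t,\psi_t,\widehat y_{t+1})$. Define*
$$D=\sum_{t\in\mathcal S}\{(y_{t+1}-g_t)^2-(y_{t+1}-\widehat y_{t+1})^2\}.$$
*If $\psi\equiv0$, then $\Pr(D>2x)\le e^{-x}$. In general, with $q_t=\widehat y_{t+1}-g_t-\psi_t$,*
$$D\ge\frac12\sum_{t\in\mathcal S}\psi_t^2-2\sum_{t\in\mathcal S}q_t^2-O_p(1).$$

*Proof.* We have $D=\sum(\psi_t^2+2\psi_t\varepsilon_{t+1})+\sum(2q_t\varepsilon_{t+1}-q_t^2)$. Apply (F1) and Markov's inequality. The multipliers $q_t$ give the first claim. The multipliers $-\psi_t/2$ and $-q_t$ give the second. ∎

**Proof of Theorem 3(II).** The Gaussianization and spreading devices below follow Ma and Wu (2015) and Brennan, Bresler, and Huleihel (2018). Constants may now depend on all fixed exponents.

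Suppose a polynomial-time forecaster has risk $O(T^{-\eta}r_{\rm poly})$. Put $r_*=a_1a_2/(s\sqrt T)$. Part (I) implies that, for large $T$,
$$r_{\rm poly}\le2r_*,\qquad r_*\ge T^{\eta-1}/C.\tag{S.6}$$

Let $a_3=\sqrt T$ and write $a_i\asymp T^{\nu_i}$. Fix a small $\gamma>0$. Let $d_i\ge1$ be the largest integer strictly below $2\nu_i/\gamma$, and let $d=d_1+d_2+d_3$. Given an HPC instance of order $d$ on $N$ vertices, set $T=\lceil N^{1/\gamma}\rceil$.

*Step 1: a three-way array.* Choose $d$ disjoint vertex sets of size $\lfloor N/d\rfloor$, and keep the edges that have one vertex in each. Group the $d$ coordinates into sets of sizes $d_1,d_2,d_3$. This gives a binary array with side lengths at most $N^{d_i}=o(a_i^2)$.

Under the null, its entries are independent fair bits. Under the alternative, they equal one on a product set $S_1\times S_2\times S_3$ and are independent fair bits elsewhere. With probability tending to one, $|S_i|=(1+o(1))m_i$, where $m_i=(N^{1/2-\gamma}/d)^{d_i}$. These numbers satisfy
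$$m_i=o(a_i),\qquad m_i\ge a_iT^{-(2\nu_i+1)\gamma}/C.$$

*Step 2: Gaussian entries.* Let $\mu=1/\log T$, and let $\varphi$ be the standard normal density. Replace each one by an $N(\mu,1)$ draw. Replace each zero by a draw from the density proportional to $\{2\varphi(x)-\varphi(x-\mu)\}_+$, obtained by rejection sampling.

The omitted negative part lies in $\{x>(\log2)/\mu\}$ and has mass at most $\exp\{-(\log T)^2/C\}$. Up to total variation $o(1)$, all the fair bits therefore become independent standard normals. Pad the array with further standard normals to size $p_1\times p_2\times2T$.

*Step 3: spreading the signal.* For $i=1,2$, let $h_i$ be the power of two in $[8s_i/m_i,16s_i/m_i)$. Permute mode $i$ uniformly and divide it into consecutive groups of length $h_i$. Apply the normalized Sylvester–Hadamard matrix to each complete group. These operations preserve the law of the noise.

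An element of $S_i$ is the only element of $S_i$ in a complete group with probability $1-O(s_i/p_i)=1-o(1)$. At least half of the entries of each Hadamard column are positive. Hence, with probability tending to one, the image $u_i$ of $\mathbf 1_{S_i}$ has at least $m_ih_i/4\ge2s_i$ coordinates equal to $h_i^{-1/2}$. Call these coordinates *positive*.

Next apply a Haar-distributed orthogonal matrix to the time mode. Draw $\chi^2\sim\chi^2_{2T}$ and put $\pi=\min\{1,\chi/\sqrt{4T}\}$. Multiply the array by $\pi$, and add independent $N(0,1-\pi^2)$ noise. Up to total variation $o(1)$, the resulting slices are
$$\mathbf Z_t=\mathbf E_t\quad\text{under the null},\qquad\mathbf Z_t=\mu\sqrt{\frac{|S_3|}{4T}}\,\zeta_t\,u_1u_2^\top+\mathbf E_t\quad\text{under the alternative}.$$
Here the $\zeta_t$ and the entries of the $\mathbf E_t$ are independent standard normals.

On cells whose row and column are both positive, the signal is $\sigma\zeta_t$, where $\sigma^2=\mu^2|S_3|/(4Th_1h_2)\le1$. Choose $\gamma$ so that $\gamma\sum_i(2\nu_i+1)<\eta/2$. For large $T$,
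$$\sigma^2\ge\frac{\mu^2m_1m_2m_3}{CTs}\ge T^{-\eta/2}r_*.$$
By (S.6), $T\sigma^2\ge T^{\eta/2}/C$, and the risk of the forecaster is $o(\sigma^2)$.

*Step 4: the test.* Generate i.i.d. standard normals $g_t$, and add $g_t$ to every entry of $\mathbf Z_t$. For each cell $c$, use its date-$t$ value as $y_{t+1}$ and replace that cell in the panel by zero. Run the forecaster and compute the statistic $D_c$ of Lemma 4. Reject the null if $\max_cD_c>4L$.

Under the null, the rejection probability is at most $p_1p_2e^{-2L}+o(1)=o(1)$.

Under the alternative, condition on $u_1$, $u_2$ and $|S_3|$, and take a cell $c$ whose row and column are positive. There is an $s_1\times s_2$ block of such cells that avoids $c$. For large $T$, Assumptions 1–3 hold on this block with $k=1$, unit loadings, $\theta=1$ and $f_t=g_t+\sigma\zeta_t$. Hence $\mathcal L=o_p(\sigma^2)$. Lemma 4 gives $D_c\ge T\sigma^2/4>4L$ with probability tending to one.

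The test runs in polynomial time, which contradicts the conjecture. ∎

**Proof of Proposition 1.** We adapt the moment-matching construction of Diakonikolas, Kane, and Stewart (2018). Put
$$J=\lceil8\alpha\rceil,\qquad\eta=\alpha(1-\delta)/J\le1/8,\qquad\mu=T^{\eta/2},\qquad\pi=2s_2/p_2.$$
Then $\pi\mu^J\to0$.

Let $H_m$ be the orthonormal Hermite polynomials. They are linearly independent on $[-1,1]$. There are therefore bounded functions $u_1,\dots,u_J$, supported on that interval, with $\int u_jH_m\varphi=\mathbf 1\{j=m\}$ for $0\le m\le J$. Define
$$A(x)=\pi\varphi(x-\mu)+\varphi(x)\Big\{1-\pi-\pi\sum_{j=1}^J\frac{\mu^j}{\sqrt{j!}}\,u_j(x)\Big\}.$$
For large $T$, this is a mixture density with weight $\pi$ on $N(\mu,1)$. Its coefficients $A_m=\int H_mA$ vanish for $1\le m\le J$. For $m>J$, they satisfy $|A_m|\le\pi\mu^m+C\pi\mu^J\le\mu^m$.

Let the auxiliary series $g\in\mathbb R^{2T}$ be standard Gaussian. Let the response series be $g+Z_0$, and let the predictor series be $g+Z_j$ for $1\le j\le p_2$. The $Z_j$ are independent of $g$.

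Under $\mathbb Q$, all the $Z_j$ are independent standard Gaussian vectors. Under $\mathbb P$, first draw $\omega$ uniformly from $\{\pm(2T)^{-1/2}\}^{2T}$. Given $\omega$, take $Z_j=\zeta_j\omega+(\mathbf I-\omega\omega^\top)G_j$. Here the $G_j$ are standard Gaussian vectors, $\zeta_0\sim N(\mu,1)$, and $\zeta_j\sim A$ for $j\ge1$, all independent.

With probability tending to one, at least $s_2$ predictors come from the first mixture component. Given $\omega$ and the component indicators, Assumptions 1–3 then hold with $f_t=g_t+\mu\omega_t$. Since $\sum_{t\in\mathcal S}\mu^2\omega_t^2=T^\eta/2$, Lemma 4 shows that the test $D>T^\eta/8$ has vanishing errors. This proves (I).

Given $\omega$, the likelihood ratio is a product of functions of the $\langle\omega,Z_j\rangle$. Under $\mathbb Q$,
$$\mathbb E\,H_m(\langle\omega,Z_j\rangle)H_{m'}(\langle\omega',Z_j\rangle)=\mathbf 1\{m=m'\}\langle\omega,\omega'\rangle^m.$$
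Let $\omega'$ be an independent copy of $\omega$. The squared norm of the degree-$m$ Hermite component of $d\mathbb P/d\mathbb Q$ is therefore $\mathbb E\langle\omega,\omega'\rangle^m$ times the coefficient of $z^m$ in
$$G(z)=e^{\mu^2z}\Big(1+\sum_{j>J}A_j^2z^j\Big)^{p_2}.$$

For $m\le\sqrt T$, we have $0\le\mathbb E\langle\omega,\omega'\rangle^m\le\{m/(2T)\}^{m/2}\le T^{-m/4}$. The components of degrees $1$ to $\lfloor\sqrt T\rfloor$ thus have total squared norm at most
$$G(T^{-1/4})-1\le e^{T^{-1/8}}\big(1+2T^{-(J+1)/8}\big)^{p_2}-1\longrightarrow0.$$
Part (II) follows from the Cauchy–Schwarz inequality. ∎
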